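# Magnitude Pruning Needs One Round per Class: Lottery Tickets in Shallow ReLU Networks for Orthogonally Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winning lottery tickets are found by alternating training with magnitude pruning, and experiments show that pruning in one shot does worse. Existing analyses do not determine how many rounds a nonlinear network needs. We answer this question for neuron pruning of two-layer ReLU networks trained by gradient descent from small random initialization on $K$-class orthogonally separable data. First, $K$ rounds always yield a winning ticket whose size is independent of the width $h$. Second, on some datasets every schedule with $R<K$ rounds must keep about $(1-R/K)h$ neurons. For pruning of individual weights, we prove a gap of $O(1)$ against $\Omega(h)$ between iterative and one-shot pruning. The proofs build on the class-wise decoupling that Min, Zhu and Vidal used to explain neural collapse.

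## 1 Introduction

Iterative magnitude pruning (IMP) trains a network, deletes its smallest components, rewinds the survivors to their initial values, and repeats [1, 2]. Three empirical observations characterize the procedure:

1. *Winning tickets*: the resulting subnetworks train as well as the dense network.
2. *Dependence on initialization*: they do worse when reinitialized.
3. *Need for iteration*: one-shot pruning does not reach equally small tickets.

The third observation accounts for most of the cost of IMP. Paul et al. [3] ask why iteration is needed, and explain it through the loss landscape and the redistribution of magnitudes during retraining. Tanaka et al. [4] show that iteration, combined with a conservation law, prevents the deletion of an entire layer. Rigorous analyses of the train-and-prune loop cover linear models [5] and a single hidden neuron [6]. None of these works determines the number of rounds needed by a wide nonlinear network.

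The difficulty is that each round trains a different nonconvex model, and the next mask depends on the final size of every neuron. Max-margin characterizations leave open how the norm is shared among parallel neurons. Pinson [7] argues that a race in early training decides this, but leaves its persistence to the end of training as a conjecture.

We address this difficulty with an idea from the theory of neural collapse. Min, Zhu and Vidal [8] show that, on orthogonally separable data and under additional conditions, early alignment splits a ReLU network into one linear network per class, each of which converges to a rank-one max-margin solution. We show that the split does not depend on the pruning mask. Each class then has a fixed budget of squared norm, shared among its surviving neurons in proportions set by the initialization.

**Paper contributions.**

1. In Section 3 we show that $K$ rounds of neuron pruning suffice to reach a ticket of width-independent size (Theorem 1), and that $K$ rounds are necessary in the worst case (Theorem 2). Theorem 3 separates iterative from one-shot pruning of individual weights.
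2. In Section 4.1 we determine the asymptotic trained weights of every neuron under every relevant mask. The analysis starts from random input weights and applies to any number of classes. It proves, in this setting, that the outcome of the early race persists.
3. In Section 4.2 we derive the theorems from this description.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The vectors $e_k$ form the standard basis of $\mathbb R^K$. We set $P=I-\frac1K\mathbf 1\mathbf 1^\top$, $\kappa=\sqrt{K/(K-1)}$ and $\tilde e_k=\kappa Pe_k$, a unit vector.

## 2 Preliminaries

**Orthogonally separable data.** The data are inputs $x_i\in\mathbb R^D$ with labels $y_i\in[K]$, for $i\in[n]$. There are $K\ge2$ nonempty classes $\mathcal I_k=\{i:y_i=k\}$.

**Assumption 1** (Separability and general position). *We have $\langle x_i,x_{i'}\rangle>0$ if $y_i=y_{i'}$, and $\langle x_i,x_{i'}\rangle<0$ otherwise. Every set of at most $\dim\operatorname{span}\{x_i\}$ distinct directions $x_i/\|x_i\|$ is linearly independent.*

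Let $s_k=\sum_{i\in\mathcal I_k}x_i$. The margin of class $k$ is $\gamma_k=\max_{\|u\|=1}\min_{i\in\mathcal I_k}\langle u,x_i\rangle>0$, with maximizer $u_k$. Equivalently, $\gamma_ku_k$ is the point of least norm in the convex hull of the class.

**Masked two-layer ReLU network.** The network is
$$f(x;\theta)=\sum_{j=1}^hv_j\,\sigma(\langle w_j,x\rangle),\qquad \theta_j=(w_j,v_j)\in\mathbb R^D\times\mathbb R^K,$$
with $\sigma(a)=\max(a,0)$. The loss $\mathcal L$ is the cross-entropy summed over the data. A *mask* $M$ is a binary vector indexed by the weights. A *neuron mask* keeps or deletes each $\theta_j$ as a unit. The network *fits* the data if the correct logit is strictly the largest on every $x_i$.

**Gradient descent with small initialization.** Training is gradient descent (GD) with step size $\eta$ and the convention $\sigma'(0)=0$:
$$\theta(0)=M\odot\theta^{\rm init},\qquad \theta(t+1)=\theta(t)-\eta\,M\odot\nabla\mathcal L(\theta(t)).$$

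**Assumption 2** (Initialization and training time). *We have $\theta_j^{\rm init}=(\epsilon w_{j0},0)$, where the **shape** $(w_{j0})_{j\in[h]}$ consists of independent uniform unit vectors. Training lasts $T=T(\epsilon)\le1/\epsilon$ steps, where $T/\log(1/\epsilon)\to\infty$ as $\epsilon\to0$.*

**Magnitude pruning.** Pruning starts from the full mask. A *round* trains the current masked network from the initialization above, and then deletes some number of the surviving neurons with smallest $\|\theta_j(T)\|$. In *weight pruning*, a round instead deletes surviving weights of smallest absolute value. Ties are broken arbitrarily. A *schedule* specifies how many components each round deletes.

**Remark 1.** Limits are taken as $\epsilon\to0$ with the data, $h$, $\eta$ and the shape fixed. The results concern *regular* shapes, defined in Section 4.1. By Proposition 1, for any $h$ and $\delta>0$, the shape is regular with probability at least $1-\delta$ for all sufficiently small $\eta$ outside a countable set.

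## 3 Main Result: The Number of Rounds in Magnitude Pruning

Define
$$f^\star(x)=\sum_{k=1}^K\frac{\sigma(\langle u_k,x\rangle)}{\kappa\gamma_k}\,\tilde e_k .$$
We call a mask **winning** if $f(\cdot\,;\theta(T))/\log T\to f^\star$ uniformly on bounded sets. We call it **losing** if the trained network fails to fit the data for all small $\epsilon$.

For small $\epsilon$, all winning masks fit the data within the same training time. They also give the same prediction at any fixed test input where $f^\star$ has a unique largest coordinate.

**Theorem 1** ($K$ rounds suffice). *Under Assumptions 1 and 2 and for a regular shape, every neuron mask is winning or losing, and every winning one has at least $K$ neurons. If the full mask is winning, the following hold for all sufficiently small $\epsilon$.*

1. (**Greedy schedule**) *Let each round delete as many neurons as possible, subject to every training input still activating a kept neuron of the trained network. After $K$ rounds the mask is winning and has at most*
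$$m^\star=\sum_{k=1}^K\lfloor\gamma_{\max}/\gamma_k\rfloor$$
*neurons. If $\gamma_{\max}<2\gamma_{\min}$, it has exactly $K$ neurons, which is optimal.*
2. (**Fixed fraction**) *A round that deletes less than a fraction $(\sum_k\gamma_{\max}/\gamma_k)^{-1}$ of the neurons of a winning mask produces a winning mask.*

The lower bounds use *simplex datasets*. In these, $\mathbb R^D$ is identified with $\mathbf 1^\perp\subset\mathbb R^K$, and class $k$ consists of $n_k$ copies of $\tilde e_k/n_k$. They satisfy Assumption 1, with $\gamma_k=1/n_k$.

**Theorem 2** ($K$ rounds are necessary). *Fix $K\ge2$ and adopt Assumption 2. The following hold for all sufficiently small $\eta$ outside a countable set. In both items, the full mask is winning and the conclusion holds with probability tending to one as $h\to\infty$, for all sufficiently small $\epsilon$.*

1. (**One class per round**) *For every $\delta\in(0,1/2)$ there is a simplex dataset on which every winning mask obtained in $R<K$ rounds, under any schedule, has at least $(1-\delta)(1-R/K)h$ neurons.*
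2. (**Mild imbalance**) *If $n_1=3$ and $n_2=\dots=n_K=2$, every winning mask obtained in one round has $\Omega(h)$ neurons, while $K$ greedy rounds leave exactly $K$.*

For weight pruning we need one further condition.

**Assumption 3** (Normalized, generic classes). *The norms $\|s_k\|$ are equal, and no $s_k$ or $u_k$ has a zero entry.*

It can always be arranged by rescaling each class and applying a generic rotation.

**Theorem 3** (Weight pruning). *Adopt Assumptions 1–3. Let $\eta$ be below a threshold depending on the data, let the shape be regular, and let $\epsilon$ be sufficiently small.*

1. (**Iterative**) *If the full mask is winning, then deleting one weight per round produces winning masks down to a number of weights bounded in terms of the data alone.*
2. (**One-shot**) *For a certain dataset there is an event, of probability tending to one as $h\to\infty$, on which the full mask is winning but every one-round mask with fewer than $h/10$ weights is losing.*

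**Why iteration is needed.** Magnitudes are poorly comparable across classes, so an aggressive round can delete every neuron of one class. Retraining returns the budget of a thinned class to its survivors, which protects them in the next round.

This is a class-wise counterpart of the layer-wise argument of Tanaka et al. [4]. Their groups are given by the architecture, and their guarantee concerns connectivity. Here the groups are created by training, and the guarantee concerns the retrained predictor and has a matching lower bound.

**Dependence on initialization.** By Proposition 2, a regular $K$-neuron network is winning only if its neurons are assigned to $K$ different classes. After reinitialization the assignments are independent and identically distributed, so this has probability at most $K!/K^K$. Thus the optimal tickets of Theorem 2(2) exhibit all three observations of Section 1.

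## 4 Detailed Discussions: Connecting Pruning with the Implicit Bias of GD

### 4.1 Trained weights under a mask

**Alignment phase of GD.** While the weights are small, the softmax outputs are nearly uniform and each neuron evolves almost independently. For $z=(w,v)$ and $\xi\in[0,1]^n$, define the symmetric linear map
$$H_\xi z=\Big(\sum_i\xi_i(Pv)_{y_i}x_i,\ \sum_i\xi_i\langle w,x_i\rangle Pe_{y_i}\Big).$$
The *alignment orbit* of a unit vector $w_0$ is
$$z(0)=(w_0,0),\qquad z(t+1)=(I+\eta H_{\xi(t)})z(t),\qquad \xi_i(t)=\mathbb 1\{\langle w(t),x_i\rangle>0\}.\tag{1}$$
Let $\lambda_k=\|s_k\|/\kappa$ and $z_k=(s_k/\|s_k\|,\tilde e_k)/\sqrt2$.

We call $w_0$ *dead* if $\langle w_0,x_i\rangle<0$ for all $i$. We call it *assigned to class $k$ with score $c\in(0,2]$* if no $\langle w(t),x_i\rangle$ vanishes and
$$(1+\eta\lambda_k)^{-t}z(t)\to c\,z_k .$$
A shape is **regular** if every $w_{j0}$ is dead or assigned. The class and the score $c_j$ of neuron $j$ are functions of $w_{j0}$ and do not depend on the other neurons.

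**Transient analysis: each neuron selects one class.** The multi-class analysis in [8] assumes that every neuron starts in a prescribed region around one class. The next result, proved in Appendix B, allows random directions.

**Proposition 1** (Assignment). *Under Assumption 1, for every $\delta>0$ there is $\eta_0>0$ such that, for all but countably many $\eta<\eta_0$, a uniform unit vector is dead or assigned with probability at least $1-\delta$. For simplex datasets it is assigned almost surely, with $\eta_0$ and the exceptional set depending only on $K$.*

Suppose $w_0$ activates exactly the inputs of class $k$. Then in (1), $v(t)$ and $w(t)-w_0$ remain nonnegative multiples of $\tilde e_k$ and $s_k$, respectively. The activation pattern never changes, and the score is
$$c=\langle z(0),z_k\rangle=\langle w_0,s_k\rangle/(\sqrt2\|s_k\|).\tag{2}$$
Each class therefore receives a neuron with probability tending to one as $h\to\infty$.

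**Asymptotic analysis: each class has a fixed budget.** Under a mask $M$, a neuron is *whole* if all its weights are kept, and *damaged* if some but not all are kept. Let $\mathcal N_k$ be the set of whole neurons assigned to class $k$, and let $S_k=\sum_{j\in\mathcal N_k}c_j^2$. We say that $M$ *covers* if every $\mathcal N_k$ is nonempty.

**Proposition 2** (Trained weights). *Adopt Assumptions 1 and 2 with a regular shape. For small $\epsilon$, the neurons in $\mathcal N_k$ are active at time $T$ exactly on class $k$, and whole dead neurons never move.*

*Suppose that $M$ covers. If it has damaged neurons, suppose also that Assumption 3 holds and $\eta$ is below a threshold depending on the data. Then*
$$\frac{\theta_j(T)}{\sqrt{\log T}}\ \longrightarrow\ \begin{cases}\dfrac{c_j}{\sqrt{\kappa\gamma_kS_k}}\,(u_k,\tilde e_k),&j\in\mathcal N_k,\\[2mm]0,&j\notin\bigcup_k\mathcal N_k.\end{cases}\tag{3}$$

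The proof is in Appendix C.

### 4.2 Proofs of the theorems

Summing the contributions in (3) shows that covering masks are winning, under the hypotheses of Proposition 2. A neuron mask that does not cover outputs zero on an entire class, so it is losing. This proves the first sentence of Theorem 1.

There are finitely many masks. Hence, for small $\epsilon$, every strict inequality between limiting magnitudes in (3) also holds for the trained magnitudes, simultaneously for all these masks. Define the *mass* of $j\in\mathcal N_k$ as $c_j^2/(\gamma_kS_k)$, and give other neurons mass zero. Mass is proportional to limiting squared norm, and the masses in class $k$ sum to $1/\gamma_k$.

**Proof of Theorem 1.** (1) The greedy constraint says precisely that the new mask covers. By maximality, the next neuron in the deletion order is the only survivor of its class, say class $k$.

If it was already alone in its class before the round, its mass was $1/\gamma_k\ge1/\gamma_{\max}$. Every survivor had at least this mass. Class $l$ therefore keeps at most $\lfloor\gamma_{\max}/\gamma_l\rfloor$ neurons, and at most $m^\star$ neurons remain.

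Otherwise, the round increases the number of classes with exactly one neuron. If this happens in all $K$ rounds, then $K\le m^\star$ neurons remain.

(2) Suppose that deleting $b$ of $m$ neurons eliminates class $k$. Then $|\mathcal N_k|\le b$, so some deleted neuron has mass at least $1/(b\gamma_k)$. So does every survivor, and each class $l\ne k$ keeps at most $b\gamma_k/\gamma_l$ neurons. Thus
$$m\le b+\sum_{l\ne k}b\gamma_k/\gamma_l\le b\sum_l\gamma_{\max}/\gamma_l.\qquad\square$$

**Proof of Theorem 2.** For simplex datasets, the recursion (1) does not depend on the $n_k$, and it commutes with permutations of the classes. By Proposition 1, the class of a neuron is uniform on $[K]$ and independent of its score. The score lies in $(0,2]$, and its law does not depend on the $n_k$.

(1) Choose $c_0>0$ with $\Pr(c\ge c_0)>1-\delta$, and call neuron $j$ *strong* if $c_j\ge c_0$. With probability tending to one, every class has at least $(1-\delta)h/K$ strong neurons. Take an integer $N>32K/c_0^4$ and set $n_k=N^k$.

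Call a class *untouched* while all its strong neurons survive. An untouched class has $c_0^2h/(2K)\le S_k\le4h$. Let $k<l$ be untouched, so that $\gamma_k\ge N\gamma_l$. Every neuron of class $k$ has mass at most
$$\frac{8K}{\gamma_kc_0^2h}<\frac{c_0^2}{4h\gamma_l},$$
and the right side is a lower bound on the mass of every strong neuron of class $l$. A round that deletes a strong neuron of class $l$ therefore deletes all of class $k$, and all later masks are losing.

Consequently, on the way to a winning mask, each round touches at most one previously untouched class. After $R$ rounds, at least $K-R$ classes retain all their strong neurons.

(2) Let $\bar c$ be the essential supremum of the score. Under the full mask, $S_1/S_2\to1$ as $h\to\infty$. A positive fraction of all neurons belong to class 1 and have $c_j^2>0.8\bar c^2$. Their masses exceed $2.4\bar c^2/S_1$, while all masses in class 2 are at most $2\bar c^2/S_2$. A round that keeps a neuron of class 2 must keep all these neurons of class 1. The last claim follows from Theorem 1, since $\gamma_{\max}/\gamma_{\min}=3/2$. $\square$

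**Proof of Theorem 3.** (1) Let $\omega_k>0$ be the least absolute entry of $(u_k,\tilde e_k)/\sqrt{\kappa\gamma_k}$. Let $M$ be the last covering mask in the sequence. It and all earlier masks are winning.

The weight deleted from $M$ belongs to the only whole neuron of some class, so its limiting magnitude is at least $\omega_{\min}$. The same bound then holds for every weight of $M$. By (3), $M$ consists of whole assigned neurons, and each $j\in\mathcal N_l$ satisfies $\omega_l^2c_j^2/S_l\ge\omega_{\min}^2$. Hence $M$ has at most $(D+K)\sum_l\omega_l^2/\omega_{\min}^2$ weights.

(2) In $\mathbb R^2$, take $s_1=(2,-1)$, $s_2=(-2,-1)$ and $s_3=(0.1,\sqrt{4.99})$. Classes 1 and 2 are $\{s_1\}$ and $\{s_2\}$, and class 3 consists of $10^4$ copies of $s_3/10^4$. Assumptions 1 and 3 hold, and $\gamma_1=\gamma_2=10^4\gamma_3$.

All angles between the $s_k$ exceed $110^\circ$. By (2), a direction within $20^\circ$ of $s_k$ is assigned to class $k$ with score at least $1/2$. With probability tending to one, each of these three arcs contains at least $h/10$ neurons. Then the full mask covers, and $h/40\le S_k\le4h$.

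We compare the limits in (3), omitting the common factor $\kappa^{-1/2}$.

- Every weight in classes 1 and 2 has magnitude below $13/\sqrt{\gamma_1h}$.
- In class 3, first entries of the $w_j$ have magnitude at most $0.1/\sqrt{\gamma_3S_3}$.
- For neurons in the third arc, the second entry of $w_j$ is at least $0.4/\sqrt{\gamma_3S_3}\ge20/\sqrt{\gamma_1h}$.

Keeping fewer than $h/10$ weights thus deletes the first entry of every $w_j$. Afterwards $f(s_1;\theta)=f(s_2;\theta)$ for all values of the remaining weights, so the mask is losing. $\square$

**Limitations of current analysis.** Orthogonal separability is a strong assumption, and the thresholds on $\eta$ and $\epsilon$ are not quantified. Proposition 1 uses the zero initialization of the output layer. The lower bounds use bounded initial weights and a global ranking by magnitude, so they do not apply to rules that rank neurons within each class. For weight pruning we obtain a separation, but not the exact number of rounds.

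## 5 Conclusion

On orthogonally separable data, the initialization determines the class and relative size of each neuron, and the max-margin bias determines the total size of each class. These facts fix the worst-case number of rounds of neuron pruning at $K$. Natural next steps are to determine the number of rounds for weight pruning, and to identify the groups that replace classes in deeper networks.

## References

[1] J. Frankle, M. Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. ICLR, 2019.

[2] S. Han, J. Pool, J. Tran, W. Dally. Learning both weights and connections for efficient neural networks. NeurIPS, 2015.

[3] M. Paul, F. Chen, B. Larsen, J. Frankle, S. Ganguli, G. K. Dziugaite. Unmasking the lottery ticket hypothesis: What's encoded in a winning ticket's mask? ICLR, 2023.

[4] H. Tanaka, D. Kunin, D. Yamins, S. Ganguli. Pruning neural networks without any data by iteratively conserving synaptic flow. NeurIPS, 2020.

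[5] B. Elesedy, V. Kanade, Y. W. Teh. Lottery tickets in linear models: An analysis of iterative magnitude pruning. arXiv:2007.08243.

[6] A. Gadhikar, R. Burkholz. Masks, signs, and learning rate rewinding. ICLR, 2024.

[7] H. Pinson. It's not a lottery, it's a race: Understanding how gradient descent adapts the network's capacity to the task. arXiv:2602.04832.

[8] H. Min, Z. Zhu, R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. NeurIPS, 2025.

[9] E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. ICML, 2020.

[10] S. Zhang, M. Wang, S. Liu, P.-Y. Chen, J. Xiong. Why lottery ticket wins? A theoretical perspective of sample complexity on pruned neural networks. arXiv:2110.05667.

[11] M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.

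[12] H. Min, E. Mallada, R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. ICLR, 2024.

[13] H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.

[14] A. Kumar, J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. TMLR, 2024.

[15] D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.

[16] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[17] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[18] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[19] Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.

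[20] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

## Appendix A. Additional Related Works

**Theory of lottery tickets.** The strong lottery ticket theorem [9] shows that random networks contain accurate subnetworks without any training. Zhang et al. [10] study the sample complexity of training a network that is already pruned. Neither analyzes the masks selected by trained magnitudes.

**Origins of the techniques.** Class-wise decoupling for binary data is due to [11, 12]. Its multi-class form, with the attractors $z_k$ and the limits $(u_k,\tilde e_k)$, is due to [8].

Appendix B uses the alignment potential of [13, 14], a comparison with a differential inclusion as in [15], and saddle avoidance in the spirit of [16]. Appendix C uses balancedness [17] and a soft-margin inequality in the style of [18] to obtain a rank-one limit as in [19]. We prove the versions needed here.

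## Appendix B. Neuron Alignment from Random Initialization

### B.1 Basics on the alignment dynamics

For $z=(w,v)\ne0$, set
$$a_i=\langle w,x_i\rangle,\quad A_k=\sum_{i\in\mathcal I_k}\sigma(a_i),\quad \Phi(z)=\langle A,Pv\rangle,\quad r(z)=\frac{2\Phi(z)}{\|z\|^2}.$$
Call $\xi\in[0,1]^n$ *admissible* at $z$ if $\xi_i=1$ when $a_i>0$ and $\xi_i=0$ when $a_i<0$. Put $g_k=\sum_{i\in\mathcal I_k}\xi_ix_i$. For admissible $\xi$, we have $A_k=\langle w,g_k\rangle$ and $\langle z,H_\xi z\rangle=2\Phi(z)$.

Call $z$ *critical* if $H_\xi z=r(z)z$ for some admissible $\xi$. The critical unit vectors form a closed set. Every $H_\xi$ has operator norm at most $\Lambda=\sum_i\|x_i\|$.

**Lemma 1.** *Let $z$ be a critical unit vector with $r=r(z)>0$ and associated $\xi$. Let $\mathcal A=\{k:g_k\ne0\}$.*

1. *We have $v=Pv$, and for every $i$, either $v_{y_i}>0$ or $a_i<0$. The set $\mathcal A$ is nonempty.*
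2. *If $\mathcal A=\{k\}$, then $\xi$ is the indicator of $\mathcal I_k$, $z=z_k$ and $r=\lambda_k$.*
3. *If $|\mathcal A|\ge2$, then $r<\lambda_k$ for every $k\in\mathcal A$, and $r$ is below the top eigenvalue of $H_\xi$.*

*Proof.* Criticality gives $rv=PA$ and $rw=\sum_kv_kg_k$. Write $rw=g^+-g^-$, where $g^+=\sum_{v_k>0}v_kg_k$. Assumption 1 gives
$$0\le r\langle w,g^-\rangle=\langle g^+,g^-\rangle-\|g^-\|^2\le-\|g^-\|^2,$$
so $rw=g^+$. Since $v\ne0$ sums to zero, some $v_k$ is positive. Each such $k$ has $A_k>0$, and hence $g_k\ne0$. All inputs of the remaining classes have $ra_i=\langle g^+,x_i\rangle<0$. Thus $\mathcal A=\{k:v_k>0\}$, and item 1 follows.

If $\mathcal A=\{k\}$, then $w$ is a positive multiple of $g_k$ and activates all of class $k$. So $g_k=s_k$, and $v$ is a positive multiple of $\tilde e_k$. Since $r\|w\|^2=\Phi=r\|v\|^2$, item 2 follows.

If $|\mathcal A|\ge2$ and $k\in\mathcal A$, then $rv_k<(1-1/K)A_k$ and $rA_k=\langle g^+,g_k\rangle\le v_k\|g_k\|^2$. Hence $r<\|g_k\|/\kappa\le\lambda_k$. At $(g_k/\|g_k\|,\tilde e_k)/\sqrt2$, the quadratic form of $H_\xi$ equals
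$$\sum_l\frac{\langle g_k,g_l\rangle}{\|g_k\|}(\tilde e_k)_l\ge\frac{\|g_k\|}{\kappa},$$
because both factors are nonpositive for $l\ne k$. $\square$

Let $L=\lceil1/\eta\rceil$. For an orbit of the recursion (1) from any nonzero starting point, write $r_t=r(z(t))$.

**Lemma 2.** *As $\eta\to0$, we have $\max_{t\le L}r_t\le r_L+o(1)$, uniformly over starting points. If $\mathcal Z$ is a compact set of noncritical unit vectors, there is $\chi>0$ such that, for all small $\eta$, every orbit starting in $\mathcal Z$ has $r_L\ge r(z(0))+\chi$.*

*Proof.* We use the following standard fact [20, §7]. Suppose a set-valued map has closed graph, nonempty compact convex values and linear growth. Then Euler polygons with vanishing steps and convergent starting points have a subsequence that converges locally uniformly to an absolutely continuous solution of the differential inclusion.

This applies to $\dot z\in\{H_\xi z:\xi\text{ admissible}\}$. Solutions from unit vectors do not reach zero, since $\|\dot z\|\le\Lambda\|z\|$. Along a solution, $\dot a_i=0$ almost everywhere on $\{a_i=0\}$. Therefore $\dot\Phi=\|\dot z\|^2$ almost everywhere, and
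$$\dot r=2\|\dot z-rz\|^2/\|z\|^2\ge0.$$
If $r$ is constant on $[0,1]$, the solution is critical at almost all times, and so at time zero by closedness. A sequence of counterexamples to either assertion would converge, along a subsequence, to a solution contradicting these properties. $\square$

### B.2 The activation pattern stabilizes

**Lemma 3.** *Fix $\underline r>0$. For all small $\eta$, every orbit with $r_{t_0}\ge\underline r$ for some $t_0$ has the following properties.*

1. *The values $r_t$ converge to some $r_\infty\ge\underline r$, and $\|z(t)\|\le2(1+\eta r_\infty)^{t-t_0}\|z(t_0)\|$ for $t\ge t_0$.*
2. *The pattern $\xi(t)$ eventually equals a fixed $\xi$. Every limit point of $\hat z(t)=z(t)/\|z(t)\|$ is critical with this $\xi$ and value $r_\infty$.*

*Proof.* By Lemma 1 and compactness, there is $\zeta>0$ such that the relatively open set
$$U=\{\|z\|=1:\ \max((Pv)_{y_i},-a_i)>\zeta\text{ for all }i\}$$
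contains all critical unit vectors with $r\ge\underline r$.

Suppose $\hat z(t)\in U$ and $\eta$ is small. For each $i$, either $(Pv(t+1))_{y_i}>0$, or $a_i$ is negative at both times $t$ and $t+1$. Since $\sigma(a)\ge\xi_i(t)a$, it follows that
$$2\Phi(z(t+1))\ge\langle z(t+1),H_{\xi(t)}z(t+1)\rangle.$$
Let $X$ be a random variable whose law is the spectral measure of $H_{\xi(t)}$ at $\hat z(t)$. It has mean $r_t$ and variance $E_t=\|(H_{\xi(t)}-r_t)\hat z(t)\|^2$. For $\eta\Lambda\le1/2$,
$$r_{t+1}-r_t\ge\frac{\mathbb E[(X-r_t)(1+\eta X)^2]}{\mathbb E(1+\eta X)^2}=\frac{\eta\,\mathbb E[(X-r_t)^2(2+\eta X+\eta r_t)]}{\mathbb E(1+\eta X)^2}\ge\frac49\eta E_t.\tag{4}$$

Starting at $t_0$, divide time into blocks. Take one step if the current direction is in $U$, and $L$ steps otherwise. By (4), short blocks do not decrease $r$. By Lemma 2, applied to the unit vectors outside $U$ with $r\ge\underline r$, each long block increases $r$ by at least $\chi$. There are thus at most $\Lambda/\chi$ long blocks, $r_t$ converges, and $\sum\eta E_t\le9\Lambda/4$ over the short blocks.

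Each step multiplies $\|z\|^2$ by $(1+\eta r_t)^2+\eta^2E_t$. We have $0<r_t\le r_\infty$ in short blocks, and $r_t\le r_\infty+o(1)$ in long blocks by Lemma 2. The long blocks contain $O(1/\eta)$ steps in total. The accumulated excess over the rate $(1+\eta r_\infty)^2$ is therefore a factor of at most $1+o(1)$ as $\eta\to0$, uniformly over orbits. This proves item 1.

Since $E_t\to0$, we have $\hat z(t+1)-\hat z(t)\to0$. Suppose the pattern changes infinitely often. Then two distinct binary patterns $\xi,\xi'$ occur consecutively infinitely often. At a corresponding limit point $z^*$, both are admissible and $H_\xi z^*=H_{\xi'}z^*=r_\infty z^*$. Hence
$$\sum_i(\xi_i-\xi_i')v^*_{y_i}x_i=0.$$
Every index with $\xi_i\ne\xi_i'$ has $x_i\perp w^*$, and so $v^*_{y_i}>0$ by Lemma 1. Inputs with the same direction have the same coefficient. Since $w^*$ is a nonzero vector in the span of the data, Assumption 1 makes the distinct directions orthogonal to it linearly independent. This is a contradiction. The assertion about limit points follows from $E_t\to0$. $\square$

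### B.3 Proof of Proposition 1

**Exceptional step sizes.** Form a finite list consisting of the vectors $(x_i,0)$ and one top eigenvector of each nonzero $H_\xi$ with binary $\xi$. Every $\psi$ in the list has a nonzero $w$-component. For any finite sequence of binary patterns,
$$w_0\mapsto\big\langle\psi,(I+\eta H_{\xi^{t-1}})\cdots(I+\eta H_{\xi^0})(w_0,0)\big\rangle$$
is a linear form with coefficients polynomial in $\eta$, and it is nonzero at $\eta=0$. Outside a countable set of $\eta$, all these forms are nonzero. Then, almost surely, $\langle\psi,z(t)\rangle\ne0$ for all $t$ and all $\psi$ in the list. In particular, no pre-activation vanishes.

**Orbits that reach a positive level.** Fix $0<\underline r\le\lambda_{\min}/2$, and let $\eta\le\lambda_{\min}/\Lambda^2$ be small enough for Lemma 3. Consider an orbit as above that reaches $r\ge\underline r$, first at time $t_0$.

Suppose its final pattern $\xi$ involves two or more classes. By Lemma 1, the top eigenvalue of $H_\xi$ exceeds $r_\infty$. The nonzero component along the listed eigenvector then grows faster than Lemma 3 permits.

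Hence $\xi$ is the indicator of one class $k$, the direction converges to $z_k$, and $r_\infty=\lambda_k$. The only nonzero eigenvalues of this $H_\xi$ are $\pm\lambda_k$, each simple. Thus $(1+\eta\lambda_k)^{-t}z(t)\to cz_k$ with $c>0$. Before $t_0$, each step multiplies $\|z\|^2$ by at most $1+2\eta\underline r+\eta^2\Lambda^2\le(1+\eta\lambda_k)^2$. Lemma 3 then gives $c\le2$.

It remains to find a level $\underline r$ that the orbits reach.

**General data.** On an open activation cell that is not dead, some $g_k$ is nonzero. For $l\ne k$ we have $g_k\ne g_l$, since $\langle g_k,g_l\rangle\le0$. So $PA(w_0)=0$ confines $w_0$ to a hyperplane.

We can therefore choose $\zeta>0$ such that, with probability at least $1-\delta$, either $w_0$ is dead or $\|PA(w_0)\|\ge\zeta$. The points $(w_0,0)$ of the second kind form a compact noncritical set on which $r=0$. By Lemma 2 they reach $\underline r=\min(\chi,\lambda_{\min}/2)$.

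**Simplex data.** The recursion does not depend on the $n_k$, so take all $n_k=1$. Let $\Xi=\operatorname{diag}(\xi(t))$, $\alpha=w+v$ and $\beta=w-v$. Then
$$\alpha(t+1)=(I+\eta\kappa P\Xi P)\alpha(t),\qquad\beta(t+1)=(I-\eta\kappa P\Xi P)\beta(t).$$
For $\eta\kappa\le1$, each step increases $\|\alpha\|^2$ by at least $2\eta\kappa\|\Xi\alpha\|^2$ and decreases $\|\beta\|^2$ by at least $\eta\kappa\|\Xi\beta\|^2$. Also, $w\perp\mathbf 1$ implies $\|\sigma(w)\|^2\ge\|w\|^2/K$. Since $\alpha(0)=\beta(0)=w_0$, the difference $\|\alpha\|-\|\beta\|$ is positive and nondecreasing from time 1.

If $\alpha$ were bounded, then $\Xi\alpha$ and $\Xi\beta$ would tend to zero. So would $\sigma(w)=\Xi w$, and hence $w=(\alpha+\beta)/2$, contradicting the last statement. Thus $\|\alpha\|\to\infty$ while $\beta$ stays bounded, and
$$r_t=\kappa\|\sigma(w)\|^2/\|w\|^2+o(1)\ge\kappa/K-o(1).$$
Every orbit therefore reaches $\underline r=1/(2K)\le\lambda_{\min}/2$. $\square$

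## Appendix C. Asymptotic Convergence Analysis under a Mask

We prove Proposition 2. The symbol $\Delta$ denotes the change in one GD step. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $\epsilon$ and $t$. We write $p_i=\operatorname{softmax}f(x_i;\theta)$.

### C.1 Inter-class separation and persistence of the scores

Fix a class $k$ and put $d_l=e_k-e_l$ for $l\ne k$. Consider the open conditions
$$\langle x_i,w\rangle>0\ \ (i\in\mathcal I_k),\qquad\langle x_i,w\rangle<0\ \ (i\notin\mathcal I_k),\qquad\langle d_l,v\rangle>0\ \ (l\ne k).\tag{5}$$
They hold at $z_k$. Hence there is $t_0$ at which the alignment orbit of every assigned neuron satisfies (5) for its class.

At any fixed time all weights are $O(\epsilon)$, so $p_i\to\mathbf 1/K$. No pre-activation vanishes on the alignment orbits. By induction on $t$, for every whole neuron, $\theta_j(t)/\epsilon$ converges to its alignment orbit at time $t$. Thus (5) holds at $t_0$ for $j\in\mathcal N_k$ and small $\epsilon$.

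Under (5), the GD update is
$$\Delta w_j=\eta\sum_{i,l}p_{il}\langle d_l,v_j\rangle x_i,\qquad\Delta v_j=\eta\sum_{i,l}p_{il}\langle x_i,w_j\rangle d_l.\tag{6}$$
Here and below, these sums run over $i\in\mathcal I_k$ and $l\ne k$. Assumption 1 and $\langle d_l,d_{l'}\rangle>0$ show that (6) preserves (5), whatever the other neurons do. Whole dead neurons have zero gradient. This proves the first assertion of Proposition 2.

Call the positive numbers $\langle x_i,w_j\rangle$ and $\langle d_l,v_j\rangle$ the *coordinates* of neuron $j$. Update (6) multiplies the coordinate vector by a nonnegative matrix that is the same for all $j\in\mathcal N_k$. It therefore preserves entrywise inequalities between multiples of these vectors.

At a sufficiently late fixed time and for small $\epsilon$, all ratios of corresponding coordinates of $j$ and $j'$ are arbitrarily close to $c_j/c_{j'}$. They remain so until $T$. Since the mean of the $d_l$ is $\kappa\tilde e_k$,
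$$\frac{\langle\tilde e_k,v_j(T)\rangle}{\langle\tilde e_k,v_{j'}(T)\rangle}\to\frac{c_j}{c_{j'}}\qquad(j,j'\in\mathcal N_k).\tag{7}$$

### C.2 Basic estimates

Assume from now on that $M$ covers. Let $W$ and $V$ have columns $w_j$ and $v_j$ for $j\in\mathcal N_k$, and define
$$\rho=\|V\|,\qquad m_{il}=d_l^\top VW^\top x_i,\qquad Q=\sum_{i,l}p_{il}\le n,\qquad B=\sum_{i,l}p_{il}d_lx_i^\top .$$
We add a subscript $k$ when needed. For $t\ge t_0$, (6) reads $\Delta W=\eta B^\top V$ and $\Delta V=\eta BW$.

**Lemma 4.** *For $t\ge t_0$, every coordinate of $j\in\mathcal N_k$ is $\asymp\|w_j\|\asymp\|v_j\|$. Consequently,*
$$\|W\|\asymp\rho,\qquad m_{il}\asymp\rho^2,\qquad\Delta m_{il}\asymp Q\rho^2,\qquad\Delta\rho^2\asymp Q\rho^2.\tag{8}$$

*Proof.* At $t_0$, all coordinates are $\asymp\epsilon$. By (6), the increments of the $\langle x_i,w_j\rangle$ are comparable across $i$, so each is always comparable to their sum $\alpha$. Likewise, each $\langle d_l,v_j\rangle$ is comparable to their sum $\beta$.

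Thus $\Delta\alpha\in[c,C]Q\beta$ and $\Delta\beta\in[c,C]Q\alpha$ for constants $0<c\le C$. If $\alpha/\beta\ge\sqrt{C/c}$, then $\Delta\alpha/\Delta\beta\le\alpha/\beta$, and the ratio $\alpha/\beta$ does not increase. Otherwise it increases by at most $Cn$. The same holds for $\beta/\alpha$, so $\alpha\asymp\beta$.

Finally, $v_j\perp\mathbf 1$, and the component of $w_j$ orthogonal to the class-$k$ inputs is frozen at size $O(\epsilon)$. This gives the norm comparisons. The estimates (8) follow, using
$$\Delta\rho^2=2\eta\langle V,BW\rangle+\eta^2\|BW\|^2,\qquad\langle V,BW\rangle=\sum_{i,l}p_{il}m_{il}.\qquad\square$$

As long as all damaged neurons have norm at most one, the logits on class $k$ are $VW^\top x_i+O(1)$. During that time, and up to $T$,
$$e^{-C\rho^2}\lesssim Q\lesssim e^{-c\rho^2},\qquad\rho^2\lesssim\log T.\tag{9}$$
For the last bound, (8) gives $\Delta\rho^2\lesssim e^{-c\rho^2/2}$, so $e^{c\rho^2/2}$ has bounded increments.

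### C.3 Damaged neurons vanish

**Lemma 5.** *Under the hypotheses of (3), all damaged neurons tend to zero as $\epsilon\to0$, uniformly over $t\le T$.*

*Proof.* If there are damaged neurons, Assumption 3 holds and all $\lambda_k$ equal some $\lambda$. By Lemma 2, maximizers of $r$ on the unit sphere are critical. By Lemma 1, they are the $z_k$, which have no zero entries. By compactness, there is $\lambda'\in[0,\lambda)$ such that $r\le\lambda'$ on nonzero vectors with a zero entry. Take $\eta<2(\lambda-\lambda')/\Lambda^2$.

Fix $a\in(0,1)$, and let $t_1$ be the first time at which $\|\theta\|\ge\epsilon^a$. Before $t_1$ we have $p_i=\mathbf 1/K+O(\epsilon^{2a})$. Thus $\rho$ grows geometrically by (8), and $t_1=O(\log(1/\epsilon))<T$.

For $j\in\mathcal N_k$ and $t_0\le t<t_1$, each step multiplies $\langle\theta_j,z_k\rangle\asymp\|\theta_j\|$ by $1+\eta\lambda+O(\epsilon^{2a})$. Before $t_1$, each step multiplies the squared norm of a damaged neuron by at most
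$$1+2\eta\lambda'+\eta^2\Lambda^2+O(\epsilon^{2a})\le(1+\eta\lambda)^{2(1-\nu)},$$
for some $\nu\in(0,1)$ independent of $a$. Hence $\rho_k(t_1)\asymp\epsilon(1+\eta\lambda)^{t_1}\asymp\epsilon^a$ for every $k$. Through time $t_1$, damaged neurons have norm $\lesssim\epsilon^{1-(1-a)(1-\nu)}\le\epsilon^\nu$.

After $t_1$, each step multiplies the norm of any neuron by at most $1+C\sum_kQ_k$. By (8), $Q_k\lesssim\Delta\log\rho_k$. Consider times up to $T$ or the first time a damaged norm exceeds one, whichever comes first. By (9), the damaged norms are then
$$\lesssim\epsilon^\nu\prod_k\Big(\frac{\rho_k(t)}{\rho_k(t_1)}\Big)^{C'}\lesssim\epsilon^\nu\big(\epsilon^{-a}\sqrt{\log T}\big)^{KC'},$$
with $C'$ independent of $a$. Choose $a<\nu/(2KC')$. Since $T\le1/\epsilon$, this bound tends to zero, and no damaged norm exceeds one. $\square$

### C.4 Proof of Proposition 2

By Lemma 5, (9) holds up to $T$. Moreover, $p_{il}/\bar p_{il}\to1$ uniformly as $\epsilon\to0$, where $\bar p_i=\operatorname{softmax}(VW^\top x_i)$.

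By (8) and (9), $\rho^2$ has bounded increments, and $\rho$ passes any fixed level within $O(\log(1/\epsilon))=o(T)$ steps. Summing over the steps from $t_0$ to $t$,
$$\sum Q\rho^2\lesssim\rho(t)^2,\qquad\sum Q^2\rho^2\lesssim\sum e^{-c\rho^2}\Delta\rho^2\lesssim1.\tag{10}$$
Below, $o(\cdot)$ refers to the joint limit $\epsilon\to0$, $\rho\to\infty$.

**Balancedness.** The first-order terms cancel in $\Delta(\|W\|^2-\|V\|^2)$, leaving $O(Q^2\rho^2)$. By (10), $\|W\|^2=\rho^2+O(1)$.

**Output weights.** Write $V=\tilde e_kq^\top+Z$, where $q=V^\top\tilde e_k$, and let $\zeta_i=ZW^\top x_i$. The columns of $Z$ are orthogonal to $\mathbf 1$ and $e_k$, so $\zeta_{ik}=0$ and $\sum_{l\ne k}\zeta_{il}=0$. We have
$$\Delta\|Z\|^2=-2\eta\sum_{i,l}p_{il}\zeta_{il}+O(Q^2\rho^2).$$
For $l\ne k$, $\bar p_{il}$ is proportional to $e^{\zeta_{il}}$, and therefore $\sum_{l\ne k}\bar p_{il}\zeta_{il}\ge0$. Replacing $p$ by $\bar p$ costs $Q\rho^2$ times a factor that tends to zero with $\epsilon$, uniformly in time. By (10), $\|Z\|=o(\rho)$, and so $\|q\|=(1-o(1))\rho$.

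**Margin.** Let $\mu=-\log\sum_{i,l}e^{-m_{il}}\ge-\log(nK)$. We have $p_{il}=(1+o(1))e^{-m_{il}}$ and $0\le\Delta m_{il}=o(1)$. Hence
$$\Delta\mu=\frac{1+o(1)}Q\sum_{i,l}p_{il}\Delta m_{il}.\tag{11}$$
The second-order part of $\Delta m_{il}$ is a sum of products of nonnegative coordinate increments. Dropping it gives
$$\sum_{i,l}p_{il}\Delta m_{il}\ge\eta\big(\|BW\|^2+\|B^\top V\|^2\big)\ge2\eta\|BW\|\,\|B^\top V\|.$$
Since $V^\top d_l=\kappa q+Z^\top d_l$ and $\langle x_i,u_k\rangle\ge\gamma_k$,
$$\|B^\top V\|\ge\|V^\top Bu_k\|\ge(1-o(1))\kappa\gamma_kQ\rho .$$
Also, $2\eta\|BW\|\ge2\eta\langle V,BW\rangle/\rho=(1-o(1))\Delta\rho^2/\rho$. Substituting into (11) yields $\Delta\mu\ge(1-o(1))\kappa\gamma_k\Delta\rho^2$. Summing from the time at which $\rho$ passes an arbitrarily large fixed level, we obtain
$$\mu\ge(1-o(1))\kappa\gamma_k\rho^2.$$

In the other direction, $\gamma_ku_k$ is a convex combination of the class-$k$ inputs, and $\kappa\tilde e_k$ is the mean of the $d_l$. Therefore
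$$\mu\le\min_{i,l}m_{il}\le\kappa\gamma_k\langle q,W^\top u_k\rangle\le(1+o(1))\kappa\gamma_k\rho^2.$$
It follows that $\mu=(1+o(1))\kappa\gamma_k\rho^2$, and
$$\|W-u_kq^\top\|^2=\|W\|^2-2\langle q,W^\top u_k\rangle+\|q\|^2=o(\rho^2).$$

**Scale.** Once $\rho$ exceeds a large constant, (8) and (11) give $\Delta\mu\asymp Q\rho^2\asymp\mu e^{-\mu}$. Together with (9), this gives $1\lesssim\Delta e^\mu\lesssim\log T$. That constant is exceeded after $o(T)$ steps, so $T\lesssim e^{\mu(T)}\lesssim T\log T$. Hence
$$\rho(T)^2=(1+o(1))\frac{\log T}{\kappa\gamma_k}.$$

We have shown that $\theta_j(T)=q_j(u_k,\tilde e_k)+o(\rho)$ for $j\in\mathcal N_k$. By (7), $q_j/\rho\to c_j/\sqrt{S_k}$. This proves the first case of (3). Every other neuron is deleted, dead or damaged, and tends to zero. $\square$
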